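# Optimal nonparametric testing for Gaussian innovations in AR-ARCH models with predictable covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model $X_t=m(Z_t)+\sigma(Z_t)\varepsilon_t$ with iid innovations, where the covariate $Z_t\in[0,1]^d$ may depend on the past in an arbitrary way. The functions $m$ and $\sigma^2$ lie in given Hölder balls of smoothness $s$ and $\beta$, and $\sigma$ is bounded away from zero. We test normality of the innovations against alternatives with bounded fourth moment and smooth density. The minimax separation rate in the Cramér-von Mises distance is
$$n^{-1/2}+n^{-3s/(2s+d)}+n^{-(s+\beta)/(2s+d)}+n^{-2\beta/(2\beta+d)},$$
up to a logarithm on one boundary segment. For $s>d/4$ and $\beta>d/2$ we give a test with the classical Cramér-von Mises limit. For common smoothness $s=\beta$ we give an asymptotically distribution-free test for every $s>0$ and, if $d/(2s)$ is not an integer, the exact maximin local power. The tests need no stationarity or mixing.

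## 1 Introduction

In many time series models the conditional mean and variance are functions of a state which is built from the past. The state may contain lagged observations, a moving average of squared returns, or a policy variable that reacts to earlier outcomes. The innovations are often assumed Gaussian, for instance in order to compute conditional quantiles. We ask how well this assumption can be tested when the mean and variance functions are nonparametric and the dynamics of the state are unrestricted.

The usual tests rest on expansions of the empirical distribution function of nonparametric residuals. For independent data see Akritas & Van Keilegom (2001) and Neumeyer & Van Keilegom (2010). For time series see Müller, Schick & Wefelmeyer (2009), Selk & Neumeyer (2012) and Neumeyer, Omelka & Hudecová (2019). These results need a covariate density and quantitative ergodicity or mixing. Neumeyer & Selk (2012) derive a distribution-free test for Gaussian innovations in the AR-ARCH model of order one. In their Remark 2.3 they conjecture that it extends to general stationary covariates, given enough smoothness and suitable regularity.

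We determine how much smoothness is enough. Let the innovations be iid, let the covariates be predictable with values in $[0,1]^d$, and let $m$ and $\sigma^2$ have Hölder smoothness $s$ and $\beta$. If
$$s>d/4\qquad\text{and}\qquad\beta>d/2,$$
a Cramér-von Mises test based on sequential forecasts has the classical limit for iid normal samples, uniformly over all such covariates. If either inequality is strictly reversed, no test attains the parametric rate. In section 2 we prove this and find the minimax rate. In section 3 we assume a single smoothness index and show that, off the boundary values, exactly a finite set of Hermite components of a local alternative is lost.

The lower bounds come from feedback. We construct a known deterministic recursion $Z_{t+1}=\Gamma(Z_t,X_t)$ under which a conditionally Gaussian series imitates iid non-Gaussian noise. The covariate stores a posterior distribution, and the unknown functions use it to cancel what has been learned about them. The idea comes from feedback coding, see Schalkwijk & Kailath (1966) and Shayevitz & Feder (2011). We combine it with moment matching, as used for variance estimation under exogenous designs by Wang, Brown, Cai & Levine (2008) and Aronow & Lopatto (2026). The cost of feedback in linear models is studied by Khamaru et al. (2021), Lin et al. (2023) and Mikusheva & Sølvsten (2025).

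For the upper bounds we use defensive forecasting (Vovk, Takemura & Shafer (2005)), the influence function of Catoni (2012), and chaining (compare Gaillard & Gerchinovitz (2015)). Calibration is used to reduce a product bias by van der Laan, Luedtke & Carone (2024). Hermite moment tests and higher order orthogonalization are also known, see Bontemps & Meddahi (2005), Waterman & Lindsay (1996) and Mackey, Syrgkanis & Zadik (2018).

Our forecasts use very large nets of functions and are not meant as a practical algorithm. The least favourable recursion depends on $n$, and we do not claim the lower bounds for pure autoregressions or under uniform mixing conditions. Section 4 treats recurrent autoregressions and stationary covariates. The assumptions are collected in appendix A and the forecasts are constructed in appendix B.

## 2 Main results

### 2.1 AR-ARCH model

We observe $(Z_t,X_t)$, $t=1,\dots,n$, $n\ge2$, from the model
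$$X_t=m(Z_t)+\sigma(Z_t)\varepsilon_t.\tag{2.1}$$
For some filtration $(\mathcal F_t)$ the covariate $Z_t\in[0,1]^d$ is $\mathcal F_{t-1}$-measurable. The innovation $\varepsilon_t$ is $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$, and has distribution function $F$ with mean zero and variance one. We write $v=\sigma^2$. Assumptions (M) and (F) of appendix A are in force throughout.

Let $\mathcal P(F)$ be the class of all such processes with innovation distribution $F$. We test $H_0:F=\Phi$, where $\Phi$ is the standard normal distribution function with density $\varphi$. The norm of $L^2(\Phi)$ is denoted by $\|\cdot\|$. Constants $C$ depend neither on $n$ nor on the process. Put
$$a=\frac{s}{2s+d},\qquad b=\frac{\beta}{2\beta+d},\qquad \rho_n=n^{-3a}+n^{-(s+\beta)/(2s+d)}+n^{-2b},$$
$$\bar\rho_n=\rho_n+I\{s<\beta=d/2\}\,n^{-1/2}\log n,\qquad r_n=n^{-1/2}+\rho_n,\qquad \bar r_n=n^{-1/2}+\bar\rho_n .$$
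Then $\bar r_n\asymp r_n$ unless $\beta=d/2$ and $d/4\le s<d/2$.

A *forecast* at time $t$ is a function of $Z_t$ and $(Z_i,X_i)_{i<t}$. Forecasts $\hat m_t$ and $\hat v_t$ give the residuals
$$\hat\varepsilon_t=\frac{X_t-\hat m_t}{\hat v_t^{1/2}}=\delta_t+(1+\eta_t)^{1/2}\varepsilon_t,\qquad \delta_t=\frac{m(Z_t)-\hat m_t}{\hat v_t^{1/2}},\quad \eta_t=\frac{v(Z_t)-\hat v_t}{\hat v_t}.$$
The following lemma is proved in appendix B.

**Lemma 2.1** *There are forecasts, depending on $n,d,s,\beta$ and the constant $L$ of appendix A, such that $(\delta_t,\eta_t)$ stays in a fixed compact subset of $\mathbb R\times(-1,\infty)$ and, for each fixed $\kappa\ge1$,*
$$E\sum_{t=1}^n|\delta_t|^\kappa\le C(n^{1-\kappa a}+\log n),\qquad E\sum_{t=1}^n|\eta_t|^\kappa\le C(n^{1-\kappa\min(b,2a)}+\log n),\tag{2.2}$$
$$E\Big|\sum_{t=1}^n\delta_t\eta_t\Big|\le Cn\bar\rho_n.\tag{2.3}$$

The bound (2.3) does not follow from (2.2) in general. It is needed for the middle term of $\rho_n$. With these forecasts define
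$$\psi_y(x)=I\{x\le y\}-\Phi(y)+\varphi(y)x+\tfrac12y\varphi(y)(x^2-1),$$
$$\hat F_n(y)=\Phi(y)+\frac1n\sum_{t=1}^n\psi_y(\hat\varepsilon_t),\qquad T_n=n\int_{\mathbb R}(\hat F_n(y)-\Phi(y))^2\varphi(y)\,dy.$$
Further let
$$R_n=\frac1n\sum_{t=1}^n(|\delta_t|^3+\eta_t^2)+\Big|\frac1n\sum_{t=1}^n\delta_t\eta_t\Big|.$$
Lemma 2.1 gives $ER_n\le C\bar\rho_n$.

**Lemma 2.2** *Let $B_n(y)=n^{-1}\sum_tE[\psi_y(\hat\varepsilon_t)\mid\mathcal F_{t-1}]$ and $\Delta=F-\Phi$. Then*
$$\|B_n-\Delta\|\le\tfrac12\|\Delta\|+CR_n.$$

**Proof.** The $t$-th conditional expectation equals
$$F\Big(\frac{y-\delta_t}{\sqrt{1+\eta_t}}\Big)-\Phi(y)+\varphi(y)\delta_t+\tfrac12y\varphi(y)(\delta_t^2+\eta_t).$$
Let $f=F'$. By Taylor's formula, (F) and $\varphi'=-y\varphi$, this is
$$\Delta-\delta_t\Delta'-\tfrac12\eta_ty\Delta'+\tfrac12\delta_t^2\Delta''+\tfrac12\delta_t\eta_t(f+yf')+O\big((|\delta_t|^3+\eta_t^2)(1+|y|)^3\big).$$
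Averaging over $t$ and using Hölder's inequality we obtain
$$\|B_n-\Delta\|\le R_n^{1/3}\|\Delta'\|+R_n^{1/2}\|y\Delta'\|+R_n^{2/3}\|\Delta''\|+CR_n.\tag{2.4}$$
The first three derivatives of $\Delta$ are bounded. Integration by parts gives
$$\|\Delta'\|^2=-\int\Delta(\Delta''-y\Delta')\varphi\le\|\Delta\|(\|\Delta''\|+\|y\Delta'\|),$$
$$\|\Delta''\|^2=-\int\Delta'(\Delta'''-y\Delta'')\varphi\le C\|\Delta'\|,\qquad \|y\Delta'\|^2=-\int\Delta\,(y^2\Delta'\varphi)'\le C\|\Delta\|.$$
Also $\|y\Delta'\|^2\le\|\Delta'\|\,\|y^2\Delta'\|\le C\|\Delta'\|$. Hence $\|\Delta'\|\le C\|\Delta\|^{2/3}$, $\|\Delta''\|\le C\|\Delta\|^{1/3}$ and $\|y\Delta'\|\le C\|\Delta\|^{1/2}$. Insert these bounds into (2.4) and apply Young's inequality. $\Box$

Let $\mathbb G$ be a centered Gaussian process with
$$\mathrm{Cov}(\mathbb G(y),\mathbb G(z))=\Phi(y\wedge z)-\Phi(y)\Phi(z)-\varphi(y)\varphi(z)\big(1+\tfrac12yz\big).\tag{2.5}$$

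**Theorem 2.3** *Assume model (2.1) and (M) with $s>d/4$ and $\beta>d/2$. Then $T_n$ converges in distribution to $\|\mathbb G\|^2$, uniformly over $\mathcal P(\Phi)$.*

**Proof.** We show that, uniformly over $\mathcal P(\Phi)$,
$$E\Big\|n^{-1/2}\sum_{t=1}^n\big(\psi_\cdot(\hat\varepsilon_t)-\psi_\cdot(\varepsilon_t)\big)\Big\|\to0.\tag{2.6}$$
The conditional means contribute at most $C\sqrt n\,\bar\rho_n$ by Lemma 2.2, and this tends to zero under the conditions on $s$ and $\beta$. What remains is a martingale in $L^2(\Phi)$. Since $\int|I\{x\le y\}-I\{x'\le y\}|\varphi(y)\,dy\le|x-x'|$, its second moment is at most
$$\frac1n\sum_tE\|\psi_\cdot(\hat\varepsilon_t)-\psi_\cdot(\varepsilon_t)\|^2\le\frac Cn\sum_tE(|\delta_t|+|\eta_t|)\to0.$$
This proves (2.6). The $\psi_\cdot(\varepsilon_t)$ are iid and centered with covariance (2.5), and their law is the same for all members of $\mathcal P(\Phi)$. The central limit theorem in Hilbert spaces completes the proof. $\Box$

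**Remark 2.4** The limit is that of the Cramér-von Mises test for an iid normal sample with both parameters estimated. Table 1 gives its quantiles from Stephens (1976). The arXiv version of Neumeyer & Selk (2012) has a different limit, because the factor $1/2$ in their expansion (2.7) is dropped in the subsequent covariance calculation. With that factor their expansion also leads to (2.5). $\blacksquare$

| level $\alpha$ | 0.15 | 0.1 | 0.05 | 0.025 | 0.01 |
|---|---|---|---|---|---|
| critical value | 0.091 | 0.104 | 0.126 | 0.148 | 0.178 |

*Table 1: Upper quantiles of $\|\mathbb G\|^2$.*

### 2.2 The optimal rate

With a different critical value the same statistic can be used for all $s,\beta>0$.

**Theorem 2.5** *Assume model (2.1), (M) and (F), and let $\alpha\in(0,1/2)$. There is a constant $C_\alpha$ such that, for all $n\ge2$, the test which rejects if $\|\hat F_n-\Phi\|>C_\alpha\bar r_n$ has level $\alpha$ on $\mathcal P(\Phi)$. Its power is at least $1-\alpha$ on $\mathcal P(F)$ whenever $\|F-\Phi\|>4C_\alpha\bar r_n$.*

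**Proof.** The function $\hat F_n-\Phi-B_n$ is an average of martingale differences. The fourth moment bound in (F) gives $E\|\hat F_n-\Phi-B_n\|^2\le C/n$. By Lemma 2.2 and Markov's inequality,
$$\|\hat F_n-F\|\le\tfrac12\|F-\Phi\|+C_\alpha\bar r_n$$
with probability at least $1-\alpha$. Both assertions follow. $\Box$

For the lower bound we use covariates of the form
$$Z_1=z_1,\qquad Z_{t+1}=\Gamma(Z_t,X_t),\tag{2.7}$$
with a known point $z_1$ and a known measurable map $\Gamma$.

Let $H_k=(-1)^k\varphi^{(k)}/\varphi$ be the Hermite polynomials and $\varphi_{\mu,w}$ the density of $N(\mu,1+w)$. The heat equation gives
$$\partial_\mu^i\partial_w^j\varphi_{\mu,w}\big|_{\mu=w=0}=2^{-j}H_{i+2j}\,\varphi.\tag{2.8}$$
Thus for fixed $q$ and $|\mu|+|w|=O(\omega)$, $\omega\to0$, uniformly in $x$,
$$\varphi_{\mu,w}(x)=\varphi(x)\sum_{i+j\le q}\frac{\mu^iw^j}{i!\,j!\,2^j}H_{i+2j}(x)+O(\omega^{q+1})e^{-2x^2/5}.\tag{2.9}$$
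Let $\mathcal G$ be the space of smooth compactly supported functions which are orthogonal to $1,x,x^2$ in $L^2(\Phi)$. For $g\in\mathcal G$ and large $n$, the function $\varphi(1+n^{-1/2}g)$ is the density of a distribution $F_{n,g}$ which satisfies (F).

Fix $q\ge2$ and a probability vector $p^0\in(0,1)^q$. We identify probability vectors with their first $q-1$ coordinates. Let $Q$ be a closed cube with center $p^0$ which consists of strictly positive probability vectors. Let $\delta,\eta\ge0$ depend on $n$ and put $\omega=\max(\delta,\eta)$.

A *scheme* consists of an innovation distribution $F_{n,g}$, with fixed $g\in\mathcal G$, and of smooth functions $u_i,w_i$ on $Q$, $i=1,\dots,q$. These functions may depend on $n$, but they and their derivatives of each order must be bounded uniformly in $n$. Let $f_{i,p}$ be the density of
$$\delta u_i(p)+(1+\eta w_i(p))^{1/2}\varepsilon,\qquad\varepsilon\sim F_{n,g},$$
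and let $f_p=\sum_ip_if_{i,p}$. We call the scheme *balanced* if, uniformly in $p\in Q$ and $x$,
$$f_p(x)-f_{p^0}(x)=o(n^{-1/2})e^{-2x^2/5}.\tag{2.10}$$

**Lemma 2.6** *Consider $N\in\{1,2\}$ balanced schemes with the same $q,Q,\delta,\eta$. Assume*
$$N(q-1)\bar\gamma<d,\qquad\text{where }\bar\gamma=\max(sI\{\delta>0\},\beta I\{\eta>0\}).$$
*There are constants $c_0,C>0$, not depending on $\delta,\eta,h$, with the following property. Let $1/h\in\mathbb N$, $h\to0$, $\delta\le c_0h^s$, $\eta\le c_0h^\beta$ and $\omega\ge n^{-1/2}$. Then for large $n$ there is one recursion (2.7) and, for each scheme, a prior on pairs $(m,v)$ satisfying (M), such that the mixture law of $(X_1,\dots,X_n)$ with innovations $F_{n,g}$ is within total variation distance*
$$Cn\omega^2h^d+o(1)$$
*of the law of an iid sample from $f_{p^0}$. If $\delta=0$ then $m\equiv0$, and if $\eta=0$ then $v\equiv1$.*

**Proof.** *Step 1: storing a state in a covariate.* Let $k=N(q-1)$ and identify $Q^N$ with $[0,1]^k$. We construct an injective Borel map $\zeta:Q^N\to[1/3,2/3]^d$ such that every smooth function $u$ on $Q^N$ equals $U\circ\zeta$, where $U$ is supported in $[1/4,3/4]^d$ and its Hölder norm of order $\bar\gamma$ is bounded in terms of finitely many derivatives of $u$.

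If $k\le d$, take $\zeta$ affine, extend $u$ smoothly and multiply by a cutoff function.

If $k>d$, then $\bar\gamma<d/k<1$. Choose a large integer $D$ such that $D'=\lceil D^{k/d}\rceil$ satisfies $(3D')^{\bar\gamma}\le D$. Choose an injection $\iota:\{0,\dots,D-1\}^k\to\{0,\dots,D'-1\}^d$. For a Borel choice of digit expansions $\mathbf p=\sum_{r\ge1}e_rD^{-r}$ put
$$\zeta(\mathbf p)=\tfrac13(1,\dots,1)+\tfrac13\sum_{r\ge1}\iota(e_r)(3D')^{-r}.$$
If the digits of $\mathbf p$ and $\mathbf p'$ first differ at place $r$, then
$$|\mathbf p-\mathbf p'|_\infty\le D^{1-r},\qquad|\zeta(\mathbf p)-\zeta(\mathbf p')|_\infty\ge\tfrac29(3D')^{-r}.$$
So $\zeta^{-1}$ is $\bar\gamma$-Hölder on the range of $\zeta$, and so is $u\circ\zeta^{-1}$. Extend it by McShane's theorem and multiply by a cutoff function.

*Step 2: the priors.* Divide $[0,1]^d$ into $M=h^{-d}$ cells $o_l+[0,h]^d$. A state $\mathbf p\in Q^N$ has one component for each scheme. Fix a scheme and denote its component by $p$. By step 1 write $u_i(p)=U_i(\zeta(\mathbf p))$ and $w_i(p)=V_i(\zeta(\mathbf p))$. Let $\xi_1,\dots,\xi_M$ be iid with law $p^0$, and define on cell $l$
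$$m(z)=\delta\,U_{\xi_l}\Big(\frac{z-o_l}h\Big),\qquad v(z)=1+\eta\,V_{\xi_l}\Big(\frac{z-o_l}h\Big).$$
The supports are at distance at least $h/2$ from each other. Hence the Hölder norms of $m$ and $v-1$, of orders $s$ and $\beta$, are at most $C\delta h^{-s}$ and $C\eta h^{-\beta}$. So (M) holds if $c_0$ is small.

*Step 3: the recursion.* Start with $l_1=1$ and $\mathbf p_1=\mathbf p^0=(p^0,\dots,p^0)$, and set $Z_t=o_{l_t}+h\zeta(\mathbf p_t)$. After observing $X_t$, update each component $p$ of $\mathbf p_t$ by the Bayes formula of its own scheme,
$$p_i'=p_if_{i,p}(X_t)/f_p(X_t).$$
If the updated vector $\mathbf p'$ lies in $Q^N$, let $(l_{t+1},\mathbf p_{t+1})=(l_t,\mathbf p')$. Otherwise an *exit* occurs: we move to the next cell, cyclically, and let $\mathbf p_{t+1}=\mathbf p^0$. As $Z_t$ determines $(l_t,\mathbf p_t)$, this is a recursion of the form (2.7).

Consider the mixture for the fixed scheme. The covariates are functions of past observations and the $\xi_l$ are independent. By induction, before the $M$-th exit the posterior law of $\xi_{l_t}$ is $p_t$, and the unvisited cells still have their prior law. So the conditional density of $X_t$ given the past is $f_{p_t}$. Let $P^*$ be the law under which this holds for all $t\le n$. The densities of the mixture and of $P^*$ agree on the event of fewer than $M$ exits. Their total variation distance is therefore at most $P^*(\text{at least }M\text{ exits})$.

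*Step 4: the number of exits.* For large $n$ and every scheme,
$$|f_{i,p}(x)-\varphi(x)|\le C\omega e^{-2x^2/5},\qquad f_{i,p}(x)\ge C^{-1}e^{-11x^2/20}.\tag{2.11}$$
Hence $|p'-p|\le C\omega e^{3X_t^2/20}$ for each component, and its conditional second moment under $P^*$ is $O(\omega^2)$. The increment $p'-p$ has mean zero under the density $f_p$ of its own scheme. By (2.11) its mean under the density of the other scheme is $O(\omega^2)$. Therefore
$$E^*\big[|\mathbf p'-\mathbf p^0|^2\mid X_1,\dots,X_{t-1}\big]\le|\mathbf p_t-\mathbf p^0|^2+C\omega^2.$$
At each exit, the reset lowers the squared distance from $\mathbf p^0$ by at least a fixed positive amount. Summing over $t$ shows that the expected number of exits is at most $Cn\omega^2$. Markov's inequality gives $P^*(\text{at least }M\text{ exits})\le Cn\omega^2h^d$.

Finally, by (2.10), (2.11) and the chain rule, the Kullback-Leibler divergence of $P^*$ from the iid law is at most
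$$n\sup_{p\in Q}\int\frac{(f_p-f_{p^0})^2}{f_{p^0}}=o(1).$$
Pinsker's inequality completes the proof. $\Box$

**Theorem 2.7** *Let $s,\beta>0$ and $\alpha\in(0,1/2)$. There is $c>0$ such that for all large $n$ one can find a recursion (2.7) and a distribution $F$ satisfying (F), with $\|F-\Phi\|\ge cr_n$, for which the following holds. If a test has level $\alpha$ for all members of $\mathcal P(\Phi)$ with this recursion, then its power is at most $2\alpha$ at a member of $\mathcal P(F)$ with the same recursion, $m\equiv0$ and constant $\sigma$.*

**Proof.** It suffices to bring such an alternative within total variation distance $\alpha$ of a mixture of null laws.

For the rate $n^{-1/2}$ take constant covariates, $m\equiv0$, $\sigma\equiv1$ and $F=F_{n,g}$ with a small $g\ne0$. The Kullback-Leibler divergence is at most $\|g\|^2$. This proves the theorem if $\gamma=\min(s,\beta)\ge d/2$, since then $r_n\asymp n^{-1/2}$.

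Now let $\gamma<d/2$, $q=\lfloor d/(2\gamma)\rfloor+1$ and $1/h=\lceil n^{1/(2\gamma+d)}\rceil$. For a small constant $c_1$ put
$$(\delta,\eta)=\begin{cases}(0,\;c_1h^\beta),&\beta\le s,\\ (c_1h^s,\;c_1h^\beta),&s<\beta<2s,\\ (c_1h^s,\;0),&\beta\ge2s.\end{cases}$$
In all cases $\omega=c_1h^\gamma$ and $\bar\gamma<2\gamma$. Hence
$$(q-1)\bar\gamma<d,\qquad n\omega^2h^d\le c_1^2,\qquad\omega^{q+1}=o(n^{-1/2}).$$

Choose $p^0$ and distinct numbers $u_1^0,\dots,u_q^0$ whose moments $\nu_j=\sum_ip_i^0(u_i^0)^j$ satisfy $\nu_1=0$ and $\nu_3>0$. The equations
$$\sum_{i=1}^qp_iu_i^j=\nu_j,\qquad j=1,\dots,q,$$
have an invertible Jacobian in $u$ at $(p^0,u^0)$, a rescaled Vandermonde matrix. So they have a smooth solution $u(p)$ with $u(p^0)=u^0$ on a small cube $Q$. Take Gaussian innovations and $w_i=u_i$. By (2.9) this scheme is balanced.

Apply Lemma 2.6 with $N=1$. For small $c_1$ and large $n$, a mixture of null laws is within distance $\alpha$ of the law under which the $X_t$ are iid with density $f_{p^0}$. The covariates are the same functions of the observations under both laws. The second law is model (2.1) with $m\equiv0$, $v\equiv v_*=1+\delta^2\nu_2$ and innovation density
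$$f=\sum_ip_i^0\varphi_{\mu_i,\tau_i},\qquad\mu_i=\frac{\delta u_i^0}{v_*^{1/2}},\quad\tau_i=\frac{\eta u_i^0-\delta^2\nu_2}{v_*}.$$
It satisfies (F) for large $n$. Expand $f$ by (2.9) to third order. The coefficients of $H_1$ and $H_2$ vanish, and
$$f-\varphi=\Big(\frac{\nu_3\delta^3+3\nu_2\delta\eta}6H_3+\frac{\nu_2\eta^2}8H_4\Big)\varphi+o(\delta^3+\delta\eta+\eta^2)e^{-2x^2/5}.$$
Since $H_2\varphi$ and $H_3\varphi$ are linearly independent, integration gives $\|F-\Phi\|\asymp\delta^3+\delta\eta+\eta^2$.

It remains to compare exponents. The exponent $(s+\beta)/(2s+d)$ is at least $3a$ if $\beta\ge2s$. For $\beta\le d/2$ it is nondecreasing in $s$ and equals $2b$ at $s=\beta$. For $\beta>d/2$ both it and $2b$ exceed $1/2$. Moreover $3a>2b$ if $\beta\le s$. So in each of the three cases $r_n\le C(n^{-1/2}+\delta^3+\delta\eta+\eta^2)$. The better of the two constructions proves the theorem. $\Box$

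### 2.3 AR and ARCH models

We call (2.1) an AR model if $\sigma$ is an unknown constant, and an ARCH model if $m\equiv0$. The covariates remain arbitrary predictable variables.

**Corollary 2.8** *Under (M) and (F) the minimax separation rate, in the sense of Theorems 2.5 and 2.7, is $n^{-1/2}+n^{-3s/(2s+d)}$ in the AR model and $n^{-1/2}+n^{-2\beta/(2\beta+d)}$ in the ARCH model.*

**Proof.** Constant functions have every degree of smoothness. For the AR model apply both theorems with $\beta=2\max(s,d)$. The lower bound then uses only constant variances. For the ARCH model take $s=\max(\beta,d)$. The lower bound then uses only $m\equiv0$. $\Box$

Thus the parametric rate is attainable exactly for $s\ge d/4$ in the AR model, and exactly for $\beta\ge d/2$ in the ARCH model.

## 3 Testing under low smoothness

Below the thresholds, some alternatives at distance $n^{-1/2}$ cannot be detected. We now determine what is lost when there is a single smoothness index $s>0$. Let
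$$J=\lfloor d/(2s)\rfloor+1.$$
Then $(J+1)a>1/2$. If $d/(2s)$ is not an integer, also $Ja<1/2$. We consider the three models of Table 2, and $\mathcal P(F)$ now refers to the model in question.

| model | restriction | index set $\mathcal K$ |
|---|---|---|
| AR-ARCH | $\beta=s$ | $\{1,2,\dots,2J\}$ |
| AR | $\sigma$ constant | $\{1,2,\dots,\max(J,2)\}$ |
| ARCH | $m\equiv0$, $\beta=s$ | $\{2,4,\dots,2J\}$ |

*Table 2: The Hermite components which are removed.*

We use the forecasts of Lemma 2.1, with $\beta=2d$ in the AR model and with $\hat m_t$ replaced by zero in the ARCH model. Let $\Pi$ be the projection of $L^2(\Phi)$ onto the orthogonal complement of the constants and the $H_k$, $k\in\mathcal K$. Applied to $I\{\cdot\le y\}$ it gives
$$\psi_y^{\mathcal K}(x)=I\{x\le y\}-\Phi(y)+\varphi(y)\sum_{k\in\mathcal K}\frac{H_{k-1}(y)H_k(x)}{k!}.$$
The test statistic is $T_n^{\mathcal K}=\|n^{-1/2}\sum_t\psi_\cdot^{\mathcal K}(\hat\varepsilon_t)\|^2$.

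**Theorem 3.1** *Assume (M) and one of the models of Table 2, with any $s>0$. Uniformly over $\mathcal P(\Phi)$, the statistic $T_n^{\mathcal K}$ converges in distribution to $\|\mathbb G_{\mathcal K}\|^2$, where $\mathbb G_{\mathcal K}$ is centered Gaussian with covariance*
$$\Phi(y\wedge z)-\Phi(y)\Phi(z)-\varphi(y)\varphi(z)\sum_{k\in\mathcal K}\frac{H_{k-1}(y)H_{k-1}(z)}{k!}.$$

**Proof.** Let $\psi$ be a function in the range of $\Pi$ which is bounded in absolute value by a fixed polynomial. Then
$$e_t=E[\psi(\hat\varepsilon_t)\mid\mathcal F_{t-1}]=\int\psi\,\varphi_{\delta_t,\eta_t}$$
is a smooth function of $(\delta_t,\eta_t)$, with derivatives bounded in terms of that polynomial. By (2.8) the Taylor coefficient of $\delta_t^i\eta_t^j$ vanishes if $i+2j\in\mathcal K\cup\{0\}$.

In the AR-ARCH and ARCH models this gives $|e_t|\le C(|\delta_t|+|\eta_t|)^{J+1}$. In the AR model it gives $|e_t|\le C(|\delta_t|^{K+1}+|\eta_t|^{(K+1)/2})$ with $K=\max(J,2)$. Now use (2.2), the inequality $(J+1)a>1/2$ and, in the AR model, $b=2/5$. In all cases $E\sum_t|e_t|=o(\sqrt n)$.

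This holds for $\psi=\psi_y^{\mathcal K}$ uniformly in $y$. The martingale part and the limit are treated as in the proof of Theorem 2.3. $\Box$

The next theorem shows that none of the removed components can be recovered, and that nothing else is lost. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.2** *Assume (M) and one of the models of Table 2, and let $d/(2s)$ not be an integer. Let $\alpha\in(0,1)$ and $0\ne g\in\mathcal G$. Every sequence of tests $\phi_n$ with $\limsup_n\sup_{\mathcal P(\Phi)}E\phi_n\le\alpha$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{\mathcal P(F_{n,g})}E\phi_n\le\Phi(\|\Pi g\|-z_\alpha).\tag{3.1}$$
*The bound is attained by the test which rejects if $S_n=n^{-1/2}\sum_t(\Pi g)(\hat\varepsilon_t)$ exceeds $z_\alpha\|\Pi g\|$.*

**Proof.** *Attainment.* The function $\Pi g$ is $g$ minus a polynomial, so it is not zero. The proof of Theorem 3.1 gives
$$S_n=n^{-1/2}\sum_t(\Pi g)(\varepsilon_t)+o_P(1)$$
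uniformly over $\mathcal P(\Phi)$. Hence the asymptotic level is $\alpha$.

For any $P_n\in\mathcal P(F_{n,g})$ define $dP_n^0=\prod_t(1+n^{-1/2}g(\varepsilon_t))^{-1}dP_n$. Then $P_n^0\in\mathcal P(\Phi)$, and under $P_n^0$
$$\log\frac{dP_n}{dP_n^0}=n^{-1/2}\sum_tg(\varepsilon_t)-\tfrac12\|g\|^2+o_P(1).$$
By Le Cam's third lemma $S_n$ converges under $P_n$ to $N(\|\Pi g\|^2,\|\Pi g\|^2)$. This gives the stated power.

*The bound.* If $J=1$, then $\Pi g=g$, and (3.1) follows from the Neyman-Pearson lemma for iid observations. Let $J\ge2$ and put $q=J$, $1/h=\lceil n^{1/(2s+d)}\rceil$ and $\omega=h^s/\log n$. Then
$$n\omega^2h^d\to0,\qquad\sqrt n\,\omega^J\to\infty,\qquad\sqrt n\,\omega^{J+1}\to0,\qquad2(q-1)s<d.\tag{3.2}$$
Take $(\delta,\eta)=(\omega,\omega)$, $(\omega,0)$ and $(0,\omega)$ in the AR-ARCH, AR and ARCH model, respectively. For $k\in\mathcal K$ write
$$\sum_{i+2j=k}\frac{(\delta u)^i(\eta w)^j}{i!\,j!\,2^j}=\omega^{d_k}P_k(u,w,\omega),$$
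where $d_k=\lceil k/2\rceil$, $k$ and $k/2$ in the three models. The $P_k$ are polynomials and $d_k\le J$. By (2.9), for bounded $u$ and $w$,
$$\varphi_{\delta u,\eta w}=\varphi+\varphi\sum_{k\in\mathcal K}\omega^{d_k}P_k(u,w,\omega)H_k+O(\omega^{J+1})e^{-2x^2/5}.\tag{3.3}$$

Fix $p^0$. In the AR model choose distinct $u_i^0$ and let $w_i^0=0$. In the other two models choose distinct $w_i^0$ and let $u_i^0=0$. Consider the equations
$$\sum_{i=1}^Jp_iP_k(u_i,w_i,\omega)=\sum_{i=1}^Jp_i^0P_k(u_i^0,w_i^0,\omega)+\theta_k,\qquad k\in\mathcal K.\tag{3.4}$$
The unknowns are the $u_i$ in the AR model, the $w_i$ in the ARCH model, and both in the AR-ARCH model.

In the AR and ARCH models the $P_k$ are positive multiples of the first $J$ powers of the unknown, so the Jacobian is a rescaled Vandermonde matrix. In the AR-ARCH model, $P_{2j}(u,w,0)$ and $P_{2j-1}(u,w,0)$ are positive multiples of $w^j$ and $uw^{j-1}$, $j=1,\dots,J$. At the base point with $\omega=0$ the Jacobian is then block diagonal with two rescaled Vandermonde blocks. In all cases the implicit function theorem gives a solution of (3.4) which is smooth in $(p,\omega,\theta)$ near $(p^0,0,0)$.

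We define two schemes on a small cube $Q$. Scheme 0 has Gaussian innovations and
$$\theta_k=\frac{n^{-1/2}\omega^{-d_k}}{k!}\int gH_k\varphi,$$
which tends to zero by (3.2). Scheme 1 has innovations $F_{n,g}$ and $\theta=0$. Let $\bar\varphi=\sum_ip_i^0\varphi_{\delta u_i^0,\eta w_i^0}$. By (3.2)–(3.4), uniformly in $p\in Q$,
$$f_p^{(0)}=\bar\varphi+n^{-1/2}(g-\Pi g)\varphi+o(n^{-1/2})e^{-2x^2/5},$$
$$f_p^{(1)}=\bar\varphi+n^{-1/2}g\varphi+o(n^{-1/2})e^{-2x^2/5}.$$
For the second line we also used that a location-scale change of size $O(\omega)$ changes the smooth compactly supported function $g\varphi$ by $O(\omega)$.

Both schemes are balanced. By Lemma 2.6 with $N=2$, there are mixtures over $\mathcal P(\Phi)$ and over $\mathcal P(F_{n,g})$, with the same recursion, which are within distance $o(1)$ of iid samples from $f^{(0)}_{p^0}$ and $f^{(1)}_{p^0}$, respectively.

The functions $\sqrt n\,(f^{(1)}_{p^0}/f^{(0)}_{p^0}-1)$ converge pointwise to $\Pi g$ and are bounded in absolute value by $Ce^{3x^2/20}$. Moreover $f^{(0)}_{p^0}\to\varphi$ and $f^{(0)}_{p^0}\le Ce^{-2x^2/5}$. By dominated convergence their variances under $f^{(0)}_{p^0}$ tend to $\|\Pi g\|^2$, and Lindeberg's condition holds. So under the first iid law the log-likelihood ratio converges to $N(-\|\Pi g\|^2/2,\|\Pi g\|^2)$. The Neyman-Pearson lemma gives (3.1). $\Box$

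**Remark 3.3** Consider the AR-ARCH model with Lipschitz $m$ and $\sigma^2$. For $d=1$ no local power is lost. For $d=3$ exactly the skewness and kurtosis components $H_3,H_4$ are lost, and for $d=5$ also $H_5,H_6$. The test of Theorem 3.1 becomes consistent against every fixed $F\ne\Phi$ satisfying (F) if one also rejects when the statistic of Theorem 2.5 exceeds $\bar r_n\log n$. By Markov's inequality this does not change the asymptotic level. We have not determined the maximin power for general $s\ne\beta$, or for integer $d/(2s)$. $\blacksquare$

## 4 Further examples

### 4.1 Recurrent autoregressions

Let $Z_t=(X_{t-1},\dots,X_{t-d})\in\mathbb R^d$. Suppose that some fixed cube is almost surely visited infinitely often, and that (M) holds on it after rescaling. Let $t_1<t_2<\dots$ be the visiting times. Each $t_j-1$ is a stopping time, so $\varepsilon_{t_j}$ has distribution $F$ and is independent of $\mathcal F_{t_j-1}$. Hence $(Z_{t_j},X_{t_j})_{j\le n}$ follows model (2.1), and our tests apply with $n$ the number of visits.

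For $d=1$ the critical values of Table 1 are thus valid for $s>1/4$ and $\beta>1/2$. This includes null recurrent processes such as the random walk.

### 4.2 Stationary covariates

The rate in Theorem 2.7 remains a lower bound if only strictly stationary ergodic processes are admitted. Apply the construction with sample size $Kn$, for a large fixed integer $K$. Restart the recursion at the times $U+jKn$, $j\in\mathbb Z$, where $U$ is uniform on $\{1,\dots,Kn\}$ and independent of the innovations.

For fixed $(m,\sigma,F)$ the blocks are iid, so the process is stationary and ergodic. With probability at least $1-1/K$ the times $1,\dots,n$ fall into one block. The total variation bound therefore increases by at most $1/K$, while $r_{Kn}\asymp r_n$. So stationarity and ergodicity alone do not lower the thresholds $d/4$ and $d/2$.

## A Technical assumptions

Fix $L>3$. For $\gamma>0$ let $j$ be the largest integer strictly smaller than $\gamma$. Let $\mathcal H^\gamma$ be the class of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,j$ are bounded by $L$, and whose derivatives of order $j$ are $(\gamma-j)$-Hölder with constant $L$.

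**(M)** We have $m\in\mathcal H^s$, $v=\sigma^2\in\mathcal H^\beta$ and $v\ge1/L$.

**(F)** The distribution $F$ has mean zero, variance one and fourth moment at most $L$. Its density $f$ is twice continuously differentiable with $|f|,|f'|,|f''|\le L$.

For $0<\tau\le1$ the class $\mathcal H^\gamma$ has a $\tau$-net in the supremum norm with at most $\exp(C\tau^{-d/\gamma})$ elements (van der Vaart & Wellner (1996), Theorem 2.7.1). Apart from the bounds on $m$ and $v$, this is the only consequence of (M) used for the upper bounds.

## B Construction of the forecasts

Let $Y_t$ be a function of the data up to time $t$. Assume that $\mu_t=E[Y_t\mid\mathcal F_{t-1}]$ lies in a known compact interval $\mathcal I$, and that $E[(Y_t-x)^2\mid\mathcal F_{t-1}]\le A$ for all $x\in\mathcal I$ and a known constant $A$. A *bet* is a uniformly bounded sequence of continuous functions $\ell_t:\mathcal I\to\mathbb R$, where $\ell_t$ is computed from $Z_t$ and the data before time $t$.

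**Lemma B.1** *Consider finitely many bets $(\ell_{i,t})_t$ with weights $\pi_i>0$, $\sum_i\pi_i\le1$. There are forecasts $\hat\mu_t\in\mathcal I$ such that for every $i$, writing $\ell_t=\ell_{i,t}(\hat\mu_t)$,*
$$E\Big(\sum_{t=1}^n\ell_t(\mu_t-\hat\mu_t)\Big)_+\le\log\frac1{\pi_i}+2+2A\,E\sum_{t=1}^n\ell_t^2.$$

**Proof.** Start with $W_{i,0}=\pi_i$. At time $t$ put
$$\Lambda_t(x)=\sum_iW_{i,t-1}\,\ell_{i,t}(x)\,e^{-A\ell_{i,t}(x)^2/2}.$$
Let $\hat\mu_t$ be the smallest $x\in\mathcal I$ with $\Lambda_t(x)\le0$, or the right endpoint if there is none. At an interior point $\Lambda_t(\hat\mu_t)=0$. Checking the two endpoints, we see that always
$$\Lambda_t(\hat\mu_t)(\mu_t-\hat\mu_t)\le0.$$
For each $i$ put $x_t=\ell_t(Y_t-\hat\mu_t)$ and
$$W_{i,t}=W_{i,t-1}\big(1+x_t+\tfrac12x_t^2\big)e^{-A\ell_t^2/2}>0.$$
Let $W_t=\sum_iW_{i,t}$. Since $(1+u)e^{-u}\le1$,
$$E[W_t\mid\mathcal F_{t-1}]\le W_{t-1}+\Lambda_t(\hat\mu_t)(\mu_t-\hat\mu_t)\le W_{t-1},$$
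and so $EW_n\le1$.

We have $(1+x+x^2/2)(1-x+x^2/2)\ge1$, hence $\log(1+x+x^2/2)\ge x-x^2/2$. Together with $\log W_{i,n}\le W_n$ this gives
$$\sum_t\ell_t(\mu_t-\hat\mu_t)\le\log\frac1{\pi_i}+W_n+\Big|\sum_t\ell_t(Y_t-\mu_t)\Big|+\frac12\sum_t(x_t^2+A\ell_t^2).$$
The right side is nonnegative. With $V=A\,E\sum_t\ell_t^2$, its expectation is at most $\log(1/\pi_i)+1+\sqrt V+V$. $\Box$

**Proof of Lemma 2.1.** *Threshold bets.* Suppose that $\mu_t=g_0(Z_t)+e_t$ with $g_0\in\mathcal H^\gamma$. For each $\tau=2^{-j}$, $0\le j\le\lceil\log_2n\rceil$, and each $g$ in a $\tau$-net of $\mathcal H^\gamma$, use the bet
$$\ell_t(x)=\frac1{4A}\,\mathrm{sign}(g(Z_t)-x)\,\big(|g(Z_t)-x|-2\tau\big)_+ .$$
The bets at level $j$ share the weight $2^{-j-2}$ equally. Their total weight is at most $1/2$, and $\log(1/\pi_i)\le C\tau^{-d/\gamma}$.

Take $g$ within $\tau$ of $g_0$ and let $D_t=4A\ell_t(\hat\mu_t)$. Then
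$$D_t(\mu_t-\hat\mu_t)\ge|D_t|\,(|D_t|+\tau-|e_t|)\ge\tfrac34D_t^2-(|e_t|-\tau)_+^2.$$
Lemma B.1 bounds the expected sum of the left sides by $C\tau^{-d/\gamma}+\frac12E\sum_tD_t^2$. Moreover $|D_t|>\tau$ whenever $|g_0(Z_t)-\hat\mu_t|>4\tau$. Hence
$$E\,\#\{t:|g_0(Z_t)-\hat\mu_t|>4\tau\}\le C\tau^{-2}\Big(\tau^{-d/\gamma}+E\sum_t(|e_t|-\tau)_+^2\Big).\tag{B.1}$$
This remains true if further bets of total weight at most $1/2$ are added.

*A preliminary forecast of the mean.* Apply the threshold bets with $Y_t=X_t$, $\mathcal I=[-L,L]$, $\gamma=s$ and $e_t=0$. Call the forecasts $\tilde m_t$. Since $2+d/s=1/a$, (B.1) gives
$$E\,\#\{t:|m(Z_t)-\tilde m_t|>\tau\}\le C\tau^{-1/a}\qquad\text{for all }\tau>0.\tag{B.2}$$
Here we use that the errors are bounded, and that the bound is trivial for $\tau<4/n$.

*The variance.* Apply the threshold bets with $Y_t=(X_t-\tilde m_t)^2$, $\mathcal I=[1/L,L+4L^2]$ and $\gamma=\beta$. The constant $A$ exists by (F). Call the forecasts $\hat v_t$. Now $g_0=v$ and $e_t=(m(Z_t)-\tilde m_t)^2$. Let $b'=\min(b,2a)<1/2$. As the $e_t$ are bounded, (B.2) gives $E\,\#\{t:e_t>u\}\le Cu^{-1/b'}$, and so
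$$E\sum_t(e_t-\tau)_+^2\le C\int_\tau^\infty u^{1-1/b'}du=C\tau^{2-1/b'}.$$
By (B.1), the analogue of (B.2) holds for $v(Z_t)-\hat v_t$ with $b'$ in place of $a$.

*The final forecast of the mean.* Let $\mathcal V_j$ be a $2^{-j}$-net of $\mathcal H^\beta$ and put
$$j_0=\lceil b\log_2n\rceil,\qquad j_1=\max\Big(j_0,\Big\lceil\frac{\beta\log_2n}{2s+d}\Big\rceil\Big),\qquad\lambda_j=n^{-1/2}2^{j+jd/(2\beta)}.$$
Construct $\hat m_t$ like $\tilde m_t$, but add the following bets, which are constant in $x$:
$$\pm\hat v_t^{-3/2}(g(Z_t)-\hat v_t),\qquad g\in\mathcal V_{j_0},$$
$$\pm\lambda_j\hat v_t^{-3/2}(g-g')(Z_t),\qquad g\in\mathcal V_j,\ g'\in\mathcal V_{j-1},\ j_0<j\le j_1.$$
The added bets at level $j$ share the weight $2^{-j-2}$ equally, so that $\log(1/\pi_i)\le C2^{jd/\beta}$.

The bound (B.2) also holds for $\hat m_t$. Therefore
$$E\sum_t|\delta_t|^\kappa\le C\int_0^{2L}\tau^{\kappa-1}\min(n,\tau^{-1/a})\,d\tau\le C(n^{1-\kappa a}+\log n).$$
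The same calculation applies to $\eta_t$ with $b'$ in place of $a$. This proves (2.2). The compactness assertion follows from the ranges of the forecasts.

To prove (2.3), choose $v_j\in\mathcal V_j$ within $2^{-j}$ of $v$. With all functions evaluated at $Z_t$,
$$\sum_t\delta_t\eta_t=\sum_t\frac{m-\hat m_t}{\hat v_t^{3/2}}\Big((v_{j_0}-\hat v_t)+\sum_{j_0<j\le j_1}(v_j-v_{j-1})+(v-v_{j_1})\Big).$$
We bound the expected absolute values of the three parts. By Lemma B.1, used with both signs, the first is at most
$$C\Big(2^{j_0d/\beta}+n4^{-j_0}+E\sum_t\eta_t^2\Big)\le Cn\rho_n.$$
The last is at most
$$C2^{-j_1}E\sum_t|\delta_t|\le Cn^{1-(s+\beta)/(2s+d)}.$$
The middle part is empty unless $s<\beta$. By Lemma B.1 its $j$-th term is at most
$$C\big(\lambda_j^{-1}2^{jd/\beta}+\lambda_jn4^{-j}\big)\le C\sqrt n\,2^{j(d/(2\beta)-1)}.$$
This is of order $n^{1-2b}$ at $j=j_0$ and of order $n^{1-(s+\beta)/(2s+d)}$ at $j=j_1$. For $\beta\ne d/2$ the geometric sum is therefore at most $Cn\rho_n$. For $\beta=d/2$ it is at most $C\sqrt n\log n$. This proves (2.3). $\Box$
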